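# The Reach of Closure Conditions for Awareness Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proietti, Velázquez-Quesada and Yuste-Ginel gave sufficient conditions for an event model to preserve each of eight group properties of abstract awareness models. We ask whether the event models certified by these conditions generate every property-preserving update, up to bisimilarity, when composition, tests, choice and iteration are allowed. We assume infinitely many atoms and objects. For the four universal properties the answer is yes. For the four existential ones it is no whenever the assignment of groups contains a suitable cycle. Moreover, a simulation that exists can be very long. For two agents and a combination of two existential properties, an update with $D+8$ events needs exactly $2\cdot3^{D-1}$ certified steps. Another, with eleven events and preconditions of size $O(n^2)$, needs exactly $2\cdot3^{2^n-1}$. Finally, for S5 models and S5 event models we settle the question for every single property and every assignment of groups. Either $|\mathsf{Ag}|+1$ steps always suffice, or some update with at most two events cannot be simulated at all, and a graph condition decides which.

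## 1 Introduction

Awareness logics [7] enrich Kripke models with a set of items for each agent at each world. Proietti, Velázquez-Quesada and Yuste-Ginel [9] treat these items as abstract objects and study eight *group properties* that tie ownership to accessibility. A typical one says that an agent who owns an object believes that someone in her group owns it. Updating with an event model [3] may destroy such a property. The main theorem of [9] gives conditions on the effects of events under which this does not happen. We call an event model *safe* if it preserves the property, and *certified* if it meets those conditions.

The conditions ignore preconditions, so they are clearly not necessary. This does not yet show that a modeller who obeys them loses anything. A safe event model may be equivalent to a certified one, to a sequence of certified ones, or to a program that chooses among such sequences. Here we determine how much a stronger closure theorem can add once all of these are allowed. For the universal properties, a routine normal form shows that it adds no new update. For the existential properties we prove three results.

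- Under a cycle condition on the groups, some safe update with at most four events is equivalent to no program of certified event models (Theorem 1).
- For a combination of two of these properties, a safe update can have such a program and yet need exponentially many steps. We find the exact number, and a succinct variant makes it doubly exponential (Theorem 2 and Corollary 1).
- In S5, we classify the single properties and assignments of groups for which certified programs give all safe updates (Theorem 3).

The difficulty in the lower bounds is that a program has much room to work in. It may borrow unrelated objects and restore them later, or store information in extra copies of worlds. Our main tool is a rigidity lemma: at nodes with sufficiently many children, a sequence of updates that loses no information acts bijectively on those children at every stage.

The closure problem was studied for accessibility relations in [1, 2], and for awareness of arguments in [10]. The closest work on simulating updates is by van Ditmarsch and Kooi [11]. They reduce arbitrary assignments to constant ones and to sequences of single assignments, with no constraint on intermediate valuations. Our normal form adapts their splitting of events, and our S5 construction shares the pattern of erasing and then rewriting with their transformation of one finite model into another. French, Hales and Tay [8] build action models from simple operations up to a given modal depth, and Castañeda et al. [6] compare update mechanisms by the transformations they define. To our knowledge, the updates generated by a closure condition have not been studied before.

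Section 2 fixes the framework. Section 3 treats arbitrary models and Section 4 treats S5. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Basic framework

Fix a finite non-empty set $\mathsf{Ag}$ of agents, and countably infinite sets $\mathsf{At}$ of atoms and $\mathbf O$ of objects.

**Definition 1 (Models and updates [9]).** A *model* $\mathcal M=(\mathcal W,\mathcal R,\mathcal O,\mathcal V)$ is a multi-agent Kripke model with a set $\mathcal O_i(w)\subseteq\mathbf O$ for each agent $i$ and world $w$. The language $\mathcal L$ is multi-agent modal logic with additional formulas $\mathrm O_ix$, true at $w$ iff $x\in\mathcal O_i(w)$.

An *event model* $\mathcal E$ has a finite non-empty set of events, relations $\mathcal T_i$, preconditions $\mathsf{pre}(s)\in\mathcal L$, and disjoint finite sets $\mathsf{eff}_i^+(s),\mathsf{eff}_i^-(s)\subseteq\mathbf O$. The worlds of $\mathcal M\otimes\mathcal E$ are the pairs $(w,s)$ with $\mathcal M,w\models\mathsf{pre}(s)$. Relations are componentwise, atoms are inherited from $w$, and
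$$\mathcal O_i(w,s)=(\mathcal O_i(w)\cup\mathsf{eff}^+_i(s))\setminus\mathsf{eff}^-_i(s).$$

Bisimulations must respect all atoms and all formulas $\mathrm O_ix$.

**Group properties.** A partial function $f$ assigns a non-empty group $f(i)\subseteq\mathsf{Ag}$ to some agents. Table 1 recalls four properties and their conditions on event models. Each is required for all $i\in\mathit{Dom}(f)$, with $j$ ranging over $f(i)$.

| Property | If $w\mathcal R_iu$ | First condition, if $s\mathcal T_it$ | Second condition, if $s\mathcal T_it$ |
|---|---|---|---|
| preservation for everyone | $\mathcal O_i(w)\subseteq\bigcap_j\mathcal O_j(u)$ | $\mathsf{eff}^+_i(s)\subseteq\bigcap_j\mathsf{eff}^+_j(t)$ | $\bigcup_j\mathsf{eff}^-_j(t)\subseteq\mathsf{eff}^-_i(s)$ |
| preservation for someone | $\mathcal O_i(w)\subseteq\bigcup_j\mathcal O_j(u)$ | $\mathsf{eff}^+_i(s)\subseteq\bigcup_j\mathsf{eff}^+_j(t)$ | $\bigcup_j\mathsf{eff}^-_j(t)\subseteq\mathsf{eff}^-_i(s)$ |
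| inversion for everyone | $\mathcal O_i(w)\cap\bigcup_j\mathcal O_j(u)=\emptyset$ | $\mathsf{eff}^+_i(s)\subseteq\bigcap_j\mathsf{eff}^-_j(t)$ | $\bigcup_j\mathsf{eff}^+_j(t)\subseteq\mathsf{eff}^-_i(s)$ |
| inversion for someone | $\mathcal O_i(w)\cap\bigcap_j\mathcal O_j(u)=\emptyset$ | $\mathsf{eff}^+_i(s)\subseteq\bigcup_j\mathsf{eff}^-_j(t)$ | $\bigcup_j\mathsf{eff}^+_j(t)\subseteq\mathsf{eff}^-_i(s)$ |

*Table 1: Group properties and closure conditions from [9].*

The four *anti-* properties and their conditions are the duals, obtained by complementing ownership and exchanging $\mathsf{eff}^+$ with $\mathsf{eff}^-$. A result about a single property therefore transfers to its dual. Properties "for everyone" are *universal*, and those "for someone" are *existential*.

The *graph of $f$* has vertex set $\mathsf{Ag}$ and an edge $i\to j$ whenever $j\in f(i)$. Loops count as cycles. An agent is *branching* if her group has at least two members.

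A *specification* $\Sigma$ is a finite list of pairs $(f,\mathbb P)$, with $\mathbb P$ one of the eight properties, and $\mathfrak M(\Sigma)$ is its class of models. An event model is *safe* if its product with any member of $\mathfrak M(\Sigma)$, when non-empty, is in $\mathfrak M(\Sigma)$. It is *certified* if it meets the conditions for every pair in $\Sigma$. The closure theorem [9, Theorem 2] states that certified event models are safe.

**Definition 2 (Programs).** An *action* is an event model with a set of designated events. Its *results* at $(\mathcal M,w)$ are the pointed models $(\mathcal M\otimes\mathcal E,(w,s))$ with $s$ designated and executable at $w$. A *run* is a finite sequence of pointed event models, executed in order. A *program* is any set of runs of certified event models.

A program *implements* an action if, at every pointed model in $\mathfrak M(\Sigma)$, the results of its executable runs are those of the action, up to bisimilarity. The *cost* of an action is the least $r$ such that it is implemented by a program whose runs have length at most $r$. The closure conditions are *complete* if every safe action is implemented by some program.

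A test can be written as an event model without effects, and these are certified. So programs cover everything built by composition, tests, choice and iteration. There is no bound on the size of a step or on the objects it uses.

In the *S5 setting*, all these definitions are restricted to models and event models whose relations are equivalence relations.

**Example 1 (Composition helps).** Take preservation for someone, with $\mathit{Dom}(f)=\{1\}$ and $f(1)=\{2,3\}$. The public event in which 1 and 2 acquire $x$ while 3 loses it is safe. It is not certified, since removing $x$ from 3 would require removing it from 1. Still, two certified events implement it: first everyone loses $x$, and then 1 and 2 acquire it.

### 2.1 What a single step can do

As a benchmark, define the *relaxed* conditions by weakening the second condition of the existential properties. For preservation and inversion respectively, it becomes
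$$\bigcup_j\mathsf{eff}^-_j(t)\subseteq\mathsf{eff}^-_i(s)\cup\bigcup_j\mathsf{eff}^+_j(t),\qquad\quad\bigcup_j\mathsf{eff}^+_j(t)\subseteq\mathsf{eff}^-_i(s)\cup\bigcup_j\mathsf{eff}^-_j(t).$$
The anti- versions are dual.

**Proposition 1.** *The following hold both in general and in the S5 setting.*

*(i) If each pair in $\Sigma$ has a universal property or no branching agent, then every safe action has cost at most 1.*

*(ii) For every $\Sigma$, the relaxed conditions imply safety. If they replace the original ones, every safe action has cost at most 1.*

So the best possible closure theorem gives every safe update in one step. We now measure how far the existential conditions of [9] are from this.

## 3 Certified dynamics, over arbitrary models

Example 1 works because the old ownership of $x$ may be forgotten. When it must be remembered, composition can fail.

**Theorem 1 (Incompleteness).** *Let $\Sigma$ be a single pair $(f,\mathbb P)$. In each of the following cases, some safe action is implemented by no program.*

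*(i) $\mathbb P$ is preservation or anti-preservation for someone, and some cycle of $f$ contains a branching agent. Four events suffice.*

*(ii) $\mathbb P$ is inversion or anti-inversion for someone, and some cycle of $f$ consists of branching agents. One event suffices.*

With at least two agents, both cases apply to the function $f_{gen}$ of [9], which gives every agent the group $\mathsf{Ag}$.

The simplest instance of (i) has $\mathit{Dom}(f)=\{1\}$ and $f(1)=\{1,2\}$. The action flips 2's ownership of $x$ at every world that is entered by a 1-arrow and at which 1 owns $x$. A certified step can take $x$ from 2 at the end of a 1-path only if it takes $x$ from 1 all along that path. Given any run, we construct one path on which each of its steps is blocked somewhere.

**The price of a simulation.** Let $\mathsf{Ag}=\{1,2\}$, $\mathit{Dom}(f)=\{1\}$ and $f(1)=\{1,2\}$. Let $\Sigma^*$ consist of preservation and anti-preservation for someone, both for $f$. Thus agent 1 believes, about each object, that someone has the same status as she actually has.

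Fix an object $x$. The *letter* of a world is the pair of bits saying whether 1 and 2 own $x$. If a world has first bit $b$, the letters allowed at its 1-successors are $bb$, $10$ and $01$.

**Definition 3 (Toggling at depth $D$).** For $D\ge1$, the action $\mathsf{Tog}_D$ has the following $D+8$ events.

- The events $e_0,\dots,e_{D-2}$ and $\mathsf{skip}$ have precondition $\top$.
- For $b\in\{0,1\}$, the event $l_b$ requires the first bit to be $b$.
- For each letter $a$ allowed under $b$, the event $t_{b,a}$ requires the letter to be $a$. It flips the second bit if $a$ begins with $b$.

There are no other effects. The 1-arrows go from $e_d$ to $e_{d+1}$, from $e_{D-2}$ to both $l_b$, from $l_b$ to each $t_{b,a}$, and from each $t_{b,a}$ and $\mathsf{skip}$ to $\mathsf{skip}$. Every event has one 2-arrow, to $\mathsf{skip}$. The designated event is $e_0$, or both $l_b$ if $D=1$.

So $\mathsf{Tog}_D$ flips 2's ownership of $x$ at the end of each 1-path of length $D$ whose last two worlds agree on 1's ownership of $x$.

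**Theorem 2 (Exact cost).** *For $\Sigma^*$ and every $D\ge1$, the action $\mathsf{Tog}_D$ is safe and has cost exactly $2\cdot3^{D-1}$.*

**Corollary 1.** *For $\Sigma^*$ and every $n\ge1$, some safe action with eleven events and preconditions of size $O(n^2)$ has cost exactly $2\cdot3^{2^n-1}$.*

The lower bound comes from a conservation law. In a run that loses no information, a change of the first bit at a node changes each bit at exactly one third of its possible children, and otherwise they do not change. The optimal program works like a train of gears with ratio three to one. It touches only $x$, so borrowing other objects saves nothing. This needs proof, because memory that must be restored can be useful, as catalytic computation shows [5].

## 4 Certified dynamics, for knowledge

The proofs of Theorems 1(i) and 2 use worlds without successors. In S5 there are none, and reflexivity lets an update attach new copies to every world. Whether these copies can store information depends on $f$.

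**Example 2 (Possibly forgetting).** Suppose that no group equals $\{q\}$. The action $\mathsf{Forget}_q$ has two events, $\mathsf{lose}$ and $\mathsf{keep}$, both with precondition $\bigwedge_{i\ne q}\mathrm O_ix$. The designated event $\mathsf{lose}$ removes $x$ from $q$, and $\mathsf{keep}$ has no effect. Only $q$ can tell them apart.

In awareness terms, it is announced that everyone else is aware of $x$, while $q$ forgets $x$ and the others do not learn whether she did. The action is safe for preservation for someone, since every group retains an owner of $x$ at every world.

**Theorem 3 (Classification).** *Work in the S5 setting, with $\Sigma$ a single pair $(f,\mathbb P)$.*

*(i) If $\mathbb P$ is universal or no agent is branching, every safe action has cost at most 1.*

*Now suppose that some agent is branching.*

*(ii) For preservation or anti-preservation for someone, the conditions are complete iff the graph of $f$ is not strongly connected. In that case every safe action has cost at most 2.*

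*(iii) For inversion or anti-inversion for someone, the conditions are complete iff no cycle of $f$ consists of branching agents. In that case every safe action has cost at most $|\mathsf{Ag}|+1$.*

*Whenever completeness fails, an action with at most two events witnesses the failure.*

For preservation, the witness is $\mathsf{Forget}_q$. So under $f_{gen}$, with two or more agents, no program of certified S5 event models expresses this ordinary kind of forgetting.

The two settings can disagree. Preservation for someone with $\mathit{Dom}(f)=\{1\}$ and $f(1)=\{1,2\}$ is incomplete in general, but two steps suffice in S5.

## 5 Conclusion and future work

Measured by the updates it makes available, the closure theorem of [9] is optimal for universal properties. For existential properties, a stronger theorem can provide updates that no certified program implements. It can also replace a doubly exponential sequence of steps by a single one. The relaxed conditions of Section 2.1 achieve both.

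Two questions remain. First, over arbitrary models we have not decided completeness for the existential cases left out by Proposition 1 and Theorem 1. The simplest is preservation for someone with $\mathit{Dom}(f)=\{1\}$ and $f(1)=\{2,3\}$. Second, Theorem 3 covers one property at a time in S5, and we leave combinations of properties and KD45 open.

## References

[1] G. Aucher (2008): *Consistency preservation and crazy formulas in BMS*. JELIA 2008.

[2] P. Balbiani, H. van Ditmarsch, A. Herzig & T. de Lima (2012): *Some truths are best left unsaid*. Advances in Modal Logic 9.

[3] A. Baltag, L. S. Moss & S. Solecki (1998): *The logic of public announcements, common knowledge, and private suspicions*. TARK 1998.

[4] A. Bjorndahl & P. Sink (2025): *A note on proper relational structures*. arXiv preprint.

[5] H. Buhrman, R. Cleve, M. Koucký, B. Loff & F. Speelman (2014): *Computing with a full memory: catalytic space*. STOC 2014.

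[6] A. Castañeda, H. van Ditmarsch, D. A. Rosenblueth & D. A. Velázquez (2023): *Comparing the update expressivity of communication patterns and action models*. arXiv:2307.05057.

[7] R. Fagin & J. Y. Halpern (1987): *Belief, awareness, and limited reasoning*. Artificial Intelligence 34, pp. 39–76.

[8] T. French, J. Hales & E. Tay (2014): *A composable language for action models*. arXiv:1406.2103.

[9] C. Proietti, F. R. Velázquez-Quesada & A. Yuste-Ginel (2023): *An abstract look at awareness models and their dynamics*. TARK 2023.

[10] C. Proietti & A. Yuste-Ginel (2021): *Dynamic epistemic logics for abstract argumentation*. Synthese 199, pp. 8641–8700.

[11] H. van Ditmarsch & B. Kooi (2008): *Semantic results for ontic and epistemic change*. LOFT 7. arXiv:cs/0610093.

## Appendix

We use two standard facts. Product update respects bisimilarity. Also, by the reduction axioms [9, Table 5], "the run $\rho$ is executable and $\varphi$ holds in its result" is expressed by a formula of $\mathcal L$ in the atoms and objects of $\rho$ and $\varphi$.

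When its event models are understood, we write a run as $(s_1,\dots,s_r)$. An *$i$-successor* of it is a run $(t_1,\dots,t_r)$ in the same event models with $s_k\mathcal T_it_k$ for all $k$. In the iterated product, the $i$-successors of $(w,\rho)$ are the pairs $(u,\tau)$ such that $w\mathcal R_iu$ and $\tau$ is an $i$-successor of $\rho$ executable at $u$.

Given a finite $X\subseteq\mathbf O$, a *label* is a tuple $\lambda=(\lambda_i)_{i\in\mathsf{Ag}}$ of subsets of $X$. The label with all components empty is $\mathbf 0$.

### A. The normal form

We disregard actions that never have a result, since the empty program implements them.

**Lemma 1.** *Let $\alpha$ be a safe action with $N$ events, and let $X$ be a finite set containing the objects in its effects. There is an action with isomorphic results on $\mathfrak M(\Sigma)$ whose event model $\mathcal N$ satisfies the following.*

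- *It has at most $N\cdot4^{|\mathsf{Ag}||X|}$ events.*
- *Each event $t$ has a label $\lambda(t)$, with $\mathsf{eff}^+_i(t)=\lambda_i(t)$ and $\mathsf{eff}^-_i(t)=X\setminus\lambda_i(t)$.*
- *Along every arrow, the labels satisfy $\Sigma$ for the objects in $X$.*

*The same holds in the S5 setting.*

*Proof.* Split each event $s$ into events $(s,\lambda)$, whose precondition says that $s$ is executable and produces the label $\lambda$. Keep an arrow inherited from $\alpha$ iff its two labels satisfy $\Sigma$. By safety, no arrow of a product is lost.

In S5, split $s$ instead according to the truth values, after the update, of $\mathrm O_ix$, $\Diamond_i\mathrm O_ix$ and $\Diamond_i\neg\mathrm O_ix$, for all $i$ and all $x\in X$. Keep the events executable somewhere in the class. By reflexivity, there are at most four possibilities for each $(i,x)$. Relate two events for $i$ iff their originals are related and they agree on the $\Diamond_i$-formulas. This is an equivalence relation, and no arrow of a product is lost.

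Every constraint of $\Sigma$ on $x$ has the form $\chi\to\Box_i\psi$, where $\chi$ is $\mathrm O_ix$ or its negation and $\psi$ is a condition on the label. By symmetry, $\Diamond_i\chi\to\psi$ holds throughout the class. If $s\mathcal T_it$ and $s$ records $\chi$, then both events record $\Diamond_i\chi$. As $t$ occurs in a product belonging to the class, its label satisfies $\psi$. ∎

**Proposition 1.** *One step suffices for universal properties, for singleton groups, and under the relaxed conditions, which imply safety.*

*Proof.* For $\mathcal N$, both conditions of a universal property say exactly that the labels along an arrow satisfy the property. For singleton groups, the existential and universal versions coincide. This proves (i).

For an existential row of Table 1, the first condition again says that the labels satisfy the property. Hence the right-hand side of the relaxed second condition is all of $X$, and $\mathcal N$ meets the relaxed conditions.

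It remains to prove safety. For preservation for someone, let $i$ own $x$ at $(w,s)$, and let $(u,t)$ be an $i$-successor. If $s$ adds $x$ to $i$, the first condition supplies an owner in $f(i)$ at $(u,t)$. Otherwise $i$ owned $x$ at $w$, so some $j\in f(i)$ owned it at $u$. Either $j$ keeps it, or $t$ removes it. In the latter case $t$ adds it to a member of $f(i)$, because $x\notin\mathsf{eff}^-_i(s)$. For inversion, exchange owning with lacking, and adding with removing, at $u$ and $t$. ∎

### B. Rigidity on trees

Here $\Sigma$ contains only preservation and anti-preservation for someone. Fix agents $i_0,i_1,\dots$ and valuations $V_0,V_1,\dots$ which together make finitely many atoms true. Except in Corollary 1, they make all atoms false. Fix also a finite $X\subseteq\mathbf O$, a height $H$, and an atom $z$ false in every $V_d$.

For $d\le H$, a *tree of level $d$* has a root with a label and a set of children. The children are trees of level $d+1$, and there are none if $d=H$. They are the $i_d$-successors of the root, and their labels must be allowed by $\Sigma$. The root has valuation $V_d$, except that $z$ may be true there, in which case the tree is *marked*. There are no other arrows, and nobody owns an object outside $X$.

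Each level has finitely many trees. They are pairwise non-bisimilar and belong to $\mathfrak M(\Sigma)$. Call a run *admissible* if its event models are safe, mention only objects in $X$, and do not mention $z$. Its result at a tree is bisimilar to a unique tree of the same level, and we identify the two.

Let $C_d(\lambda)$ be the set of marked trees allowed as children of a level-$d$ root with label $\lambda$. The *twin* of a marked tree is obtained by making $z$ false at its root. For $S\subseteq C_d(\lambda)$, let $v_d[\lambda,S]$ be the marked tree with label $\lambda$ whose children are the members of $S$ and the twins of *all* members of $C_d(\lambda)$.

If $z$ is ignored, these trees are bisimilar for all $S$. Therefore:

$(*)$ Replacing a subtree $v_d[\lambda,S]$ by $v_d[\lambda,S']$ does not affect which admissible runs are executable.

**Lemma 2 (Rigidity).** *Suppose that $\lambda$ maximises $|C_d(\lambda)|$. Let $\rho$ be an admissible run of length $r$ that is executable at the trees $v_d[\lambda,S]$ and gives distinct results for distinct $S$. Then, for every $k\le r$, there are a label $\lambda^k$ and a bijection $g_k:C_d(\lambda)\to C_d(\lambda^k)$ such that the first $k$ steps send*
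$$v_d[\lambda,S]\quad\text{to}\quad v_d[\lambda^k,g_k[S]].$$
*At each $c\in C_d(\lambda)$ some $i_d$-successor of $\rho$ is executable, and the first $k$ steps of any such successor send $c$ to $g_k(c)$.*

*Proof.* The root label $\lambda^k$ after $k$ steps does not depend on $S$. Let $G_k(S)$ be the set of results obtained at members of $S$ by $i_d$-successors of the first $k$ steps. The map $G_k$ preserves unions.

Updates do not change $z$. So, after $k$ steps, the marked children form $G_k(S)\subseteq C_d(\lambda^k)$. Since the run does not mention $z$, the unmarked children are the twins of the members of $G_k(C_d(\lambda))$, whatever $S$ is. The tree after $k$ steps determines the final tree, so $G_k$ is injective.

By maximality of $|C_d(\lambda)|$, the map $G_k$ is a bijection between the two power sets. It is an order isomorphism, because
$$G_k(S)\subseteq G_k(S')\iff G_k(S\cup S')=G_k(S')\iff S\subseteq S'.$$
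Hence it is induced by a bijection $g_k$ of elements. In particular $G_k(C_d(\lambda))=C_d(\lambda^k)$, so the unmarked children are as claimed. The last assertion follows from $G_k(\{c\})=\{g_k(c)\}$ for all $k\le r$. ∎

A program may use infinitely many atoms and objects, so we must select a run before choosing $X$, $z$ and $H$.

**Lemma 3.** *Suppose that a program implements an action that has a result at every pointed model in $\mathfrak M(\Sigma)$. Given $(i_d)$ and $(V_d)$, the program contains a run $\rho$ with the following property. If $X$ contains the objects of $\rho$, the atom $z$ does not occur in $\rho$, and $H$ is large enough, then $\rho$ is executable at every $v_0[\mathbf 0,S]$.*

*Proof.* Take a root with valuation $V_0$ at which nobody owns anything. Give it as $i_0$-successors all allowed trees of level 1 without any marks, for all heights and all finite sets of objects. This model is in $\mathfrak M(\Sigma)$, so some run $\rho$ of the program is executable at its root.

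Let $H$ exceed the modal depth of the formula expressing this. Restrict the model to $X$ and cut it at depth $H$. If $z$ is ignored, the outcome is bisimilar to every $v_0[\mathbf 0,S]$. ∎

### C. Incompleteness

**Theorem 1.** *Under either cycle condition, some safe action is implemented by no program.*

*Proof.* By duality, we need only treat preservation and inversion.

**[Preservation for someone]** Let $i_0,i_1,\dots$ go repeatedly round a cycle of length $\ell$, starting at a branching agent $h=i_0$. Put $p=i_1$, choose $q\in f(h)\setminus\{p\}$, and let
$$\gamma:=\mathrm O_px\wedge\Box_q\bigvee_{j\in f(q)\setminus\{q\}}\mathrm O_jx.$$
Omit the second conjunct if $q\notin\mathit{Dom}(f)$. The action $\alpha$ has four events.

| Event | Precondition | Effect |
|---|---|---|
| $\mathsf{gain}$ | $\gamma\wedge\neg\mathrm O_qx$ | adds $x$ to $q$ |
| $\mathsf{lose}$ | $\gamma\wedge\mathrm O_qx$ | removes $x$ from $q$ |
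| $\mathsf{stay}$ | $\neg\gamma$ | none |
| $\mathsf{pass}$ (designated) | $\top$ | none |

The $h$-successors of every event are the first three events. For any other agent, the only successor is $\mathsf{pass}$.

*The action is safe and undoes itself.* If $q$ gains $x$, the second conjunct of $\gamma$ supplies the owners she needs, and they are unaffected by the update. An existing owner loses $x$ only at $\mathsf{lose}$. That event is entered only by $h$-arrows, and $p\in f(h)$ owns $x$ there. So $\alpha$ is safe.

On the unravelling of a model, $\alpha$ flips $\mathrm O_qx$ at the nodes that are entered by $h$ and satisfy $\gamma$. Since $\gamma$ does not mention $\mathrm O_qx$, applying $\alpha$ twice restores the model up to bisimilarity.

*Loops.* Suppose that a program implements $\alpha$. Take $\rho$ from Lemma 3, with event models $\mathcal E_1,\dots,\mathcal E_r$. Choose $X\ni x$, $z$ and $H>(r+1)(\ell+1)$ as that lemma requires. Let $\mathcal E_{r+1}$ be the event model of $\alpha$.

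For a sequence $\sigma=(s_1,\dots,s_{r+1})$ of events of these models and $0\le k\le r$, define the rotation
$$\sigma^{(k)}=(s_{k+1},\dots,s_{r+1},s_1,\dots,s_k).$$
It is an admissible run. Call a label *free* at level $d$ if it allows every child. This holds whenever $i_d$ owns nothing. Call $\sigma$ a *$d$-loop* if, for each $k$, there is a free $\lambda$ such that $\sigma^{(k)}$ fixes every $v_d[\lambda,S]$.

It is enough to check this for one rotation. Indeed, suppose that $\tau\tau'$ fixes all $v_d[\lambda,S]$, with $\lambda$ free. By Lemma 2, $\tau$ maps these trees onto the family of all $v_d[\lambda',S']$, for some free $\lambda'$. Then $\tau'\tau$ fixes that family. In particular, $\rho$ followed by $\mathsf{pass}$ is a 0-loop.

*Descending.* Let $\sigma_d$ be a $d$-loop and let $0\le k\le r$. Let $d'$ be the least multiple of $\ell$ greater than $d$, so that $i_{d'}=h$. Let $u$ be a tree of level $d'+1$ at whose root $q$ owns $x$.

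Form a chain $c(u)$ of marked nodes at levels $d+1,\dots,d'$, each with one child, ending in $u$. At these nodes nobody owns anything, except that $h$ owns $x$ at level $d'$. This is a tree, because $q\in f(h)$.

For a suitable free $\lambda$, the run $\sigma_d^{(k)}$ fixes $v_d[\lambda,\{c(u)\}]$. This tree has exactly one path to level $d'+1$ through a marked child of the root. So the iterated product contains such a path, and every such path lies over the chain. This has two consequences.

- There are $\sigma_{d+1},\dots,\sigma_{d'+1}$ such that each $\sigma_e$ is an $i_{e-1}$-successor of $\sigma_{e-1}$, and $\sigma_e^{(k)}$ is executable at level $e$ of $c(u)$.
- For any such choice, $\sigma_e^{(k)}$ fixes the subtree of $c(u)$ at level $e$, since a bisimulation must match the path with the chain.

Now let $k\ge1$ and $u=v_{d'+1}[\mu,S]$, where $\mu$ gives $x$ to $q$ and nothing else. This label is free, because $i_{d'+1}=p\ne q$. By $(*)$, one choice of successors works for all $S$. Hence $\sigma_{d'+1}$ is a $(d'+1)$-loop.

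Moreover, $\sigma_{d'}^{(k)}$ ends with its $\mathcal E_k$-event and leaves $x$ with $h$. So *the $\mathcal E_k$-event of $\sigma_{d'}$ does not remove $x$ from $i_{d'}$*.

*The contradiction.* Starting from the 0-loop, descend in this way for $k=1,\dots,r$ in turn. Then descend once more with $k=0$, taking for $u$ a leaf at which $p$ and $q$ own $x$. Each descent uses at most $\ell+1$ levels. We obtain sequences $\sigma_0,\dots,\sigma_e$, and $\sigma_e$ fixes the leaf.

Suppose that the $\mathcal E_k$-event of $\sigma_e$ removes $x$ from $p$ or $q$, for some $k\le r$. Both agents are in $f(i_{e-1})$. Applying the second condition backwards along the path, the $\mathcal E_k$-event of $\sigma_d$ removes $x$ from $i_d$ for every $d<e$. The $k$-th descent excludes this.

So $p$ and $q$ still own $x$ at the leaf after the first $r$ steps, and $\gamma$ holds there. The last event of $\sigma_e$ is entered by an $h$-arrow, so it must be $\mathsf{lose}$. Then the leaf is not fixed, a contradiction.

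**[Inversion for someone]** Take a shortest cycle of branching agents, with vertex set $Z$, and let $i_0,i_1,\dots$ go round it. By minimality, each $i\in Z$ has exactly one member of her group in $Z$, and hence another outside $Z$. So the public event that adds $x$ to the agents in $Z$ and removes it from all others is safe.

Consider one world, reflexive for all agents, at which nobody owns anything. An implementing program has a run whose result there contains an infinite path along $i_0,i_1,\dots$, with $i_d$ owning $x$ at the $d$-th world. Let $k_d$ be the last step that adds $x$ to $i_d$ at that world.

By the second condition, step $k_{d+1}$ removes $x$ from $i_d$ at the $d$-th world. So $k_d>k_{d+1}$ for all $d$, which is impossible. This argument also applies in the S5 setting. ∎

### D. The exact cost

**Theorem 2.** *For $\Sigma^*$, the action $\mathsf{Tog}_D$ is safe and has cost $2\cdot3^{D-1}$.*

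*Proof.* The action changes no first bit. It changes a second bit only at worlds of the product whose first bit agrees with that of all their 1-predecessors. So it is safe.

**[Lower bound]** Let all $i_d=1$. Given an implementing program, take $\rho$ from Lemma 3, of length $r$, with $x\in X$ and $H\ge D$. Every label allows exactly $3^{|X|}$ labels at its children. By downward induction on $d$, the number $|C_d(\lambda)|$ does not depend on $\lambda$. So every label meets the maximality assumption of Lemma 2.

Let $\pi$ be an allowed sequence of labels for levels $0,\dots,d$, where $d\le D$, starting with $\mathbf 0$ and ending with $\lambda$. We choose a run $\rho_\pi$ that acts on every $v_d[\lambda,S]$ as $\mathsf{Tog}_D$ acts on that subtree at the end of a path labelled $\pi$. This map is injective, so Lemma 2 applies to $\rho_\pi$.

For $d=0$, take $\rho$. Given $\rho_\pi$ with $d<D$, and a label $\mu$ allowed under $\lambda$, let $\rho_{\pi\mu}$ be a 1-successor executable at $v_{d+1}[\mu,\emptyset]$. By $(*)$ and Lemma 2, it sends every $c=v_{d+1}[\mu,S]$ to $g_r(c)$. Applying $\rho_\pi$ to $v_d[\lambda,\{c\}]$ shows that this is the required tree.

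Write $\lambda^k_\pi$ for the root label after $k$ steps of $\rho_\pi$. We claim that $\mu\mapsto\lambda^k_{\pi\mu}$ is a bijection from the labels allowed under $\lambda$ to those allowed under $\lambda^k_\pi$.

Call $v_{d+1}[\mu,C_{d+1}(\mu)]$ the *full* tree with label $\mu$. By Lemma 2 for $\rho_{\pi\mu}$, the bijection $g_k$ belonging to $\rho_\pi$ sends it to the full tree with label $\lambda^k_{\pi\mu}$. So distinct labels have distinct images. Both sets have $3^{|X|}$ elements, which proves the claim.

Fix $\pi$ with $d<D$, and choose $\mu$ uniformly at random. Let $b_k$ be the first bit of the letter of $\lambda^k_\pi$. By the claim, the letter of $\lambda^k_{\pi\mu}$ is uniform on $\{b_kb_k,10,01\}$. Each of its two bits therefore has mean $(1+b_k)/3$.

Let $s$ be the $k$-th event of $\rho_\pi$. By certification, if a 1-successor of $s$ removes $x$ from either agent, then $x\in\mathsf{eff}^-_1(s)$. If a 1-successor adds $x$ to either agent, then $x\in\mathsf{eff}^+_1(s)$. These cannot both happen. So in step $k$ all changes to the children's letters go in the same direction, and the probability of a change equals the difference of the means. For each of the two bits,
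$$\Pr[\text{the child's bit changes in step }k\mid\pi]=\frac{|b_k-b_{k-1}|}{3}.$$

Now choose the whole sequence of labels down to level $D$ uniformly. By induction on the level, step $k$ changes the second bit at level $D$ with probability at most $3^{-D}$. The whole run changes it with probability $2/3$, since two of the three allowed letters share the parent's first bit. Hence $r\cdot3^{-D}\ge2/3$.

**[Upper bound]** Put $R=2\cdot3^{D-1}$ and unravel the model. We prescribe letters at times $0,\dots,R$ for the nodes reached from the root by 1-paths. Nothing else changes.

Say that a node *turns* when its first bit changes. The root turns at every step and keeps its second bit. A child changes only when its parent turns. The pair (parent's first bit; child's letter) then moves by one of two permutations of the six allowed pairs:

$$\textit{gear:}\quad(1;01)\to(0;00)\to(1;10)\to(0;10)\to(1;11)\to(0;01)\to(1;01),$$
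$$\textit{copy:}\quad(1;11)\leftrightarrow(0;00),\qquad(1;10)\leftrightarrow(0;10),\qquad(1;01)\leftrightarrow(0;01).$$

Children at depths $1,\dots,D-1$ use *gear*. Those at depth $D$ use *copy* at the parent's first turn and *gear* at the second. Deeper ones use *copy*.

In six moves of *gear*, a child turns twice and regains its letter. So a node at depth $d\le D-1$ turns $2\cdot3^{D-1-d}$ times and ends with its original letter. At depth $D$, *copy* followed by *gear* exchanges $(1;11)$ with $(1;10)$, exchanges $(0;00)$ with $(0;01)$, and fixes the other two pairs. This is the required toggle. Nodes at depth $D$ turn an even number of times, so by induction all deeper nodes are restored.

It remains to realise each step by a certified event model. We use one run for each initial letter of the root. Under both permutations, a child's bits change only in the direction of the parent's turn. So all changes in step $k$ have the same direction. By duality, assume they are removals.

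The *record* of a node consists of its depth, capped at $D+1$, and its letters at all $R+1$ times. Since the moves are permutations, a parent's record admits three records for its children, and these have distinct letters at time $k-1$.

The events of step $k$ are the finitely many possible records and $\mathsf{skip}$. The root's record is designated. The event $\mathsf{skip}$ has precondition $\top$, no effects, and only itself as successor. A record behaves as follows.

- Its precondition is its letter at time $k-1$.
- It removes $x$ from every agent whose bit is 0 at time $k$, and adds nothing.
- If its first bit at time $k$ is 0, its 1-successors are the three records of its children. Otherwise it has not turned, nothing below it changes, and its only 1-successor is $\mathsf{skip}$.
- Its only 2-successor is $\mathsf{skip}$.

This event model performs step $k$. To check certification, let $s\mathcal T_1t$. As nothing is added, we need only $\mathsf{eff}^-_1(s)=\mathsf{eff}^-_1(t)\cup\mathsf{eff}^-_2(t)$. If the left side is empty, then $t=\mathsf{skip}$. If it is $\{x\}$, the letter of $t$ at time $k$ is not $11$, so the right side is also $\{x\}$. ∎

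**Corollary 1.** *For $\Sigma^*$, eleven events with preconditions of size $O(n^2)$ can have cost $2\cdot3^{2^n-1}$.*

*Proof.* Read atoms $c_1,\dots,c_n$ as a binary counter. Put $\mathit{max}:=\bigwedge_kc_k$ and $\nu_k:=\neg(c_k\leftrightarrow\bigwedge_{l<k}c_l)$. The formula
$$\mathit{inc}:=\bigwedge_k\big((\nu_k\to\Box_1c_k)\wedge(\neg\nu_k\to\Box_1\neg c_k)\big)$$
says that all 1-successors carry the next value.

In Definition 3, add $\mathit{max}$ to the preconditions of $l_0$ and $l_1$. Replace the $e_d$ by two events without effects: $\mathsf{go}$, with precondition $\neg\mathit{max}\wedge\mathit{inc}$, and $\mathsf{stop}$, with precondition $\neg\mathit{max}\wedge\neg\mathit{inc}$. These four events are designated, and they are the 1-successors of $\mathsf{go}$. The only 1-successor of $\mathsf{stop}$, and the only 2-successor of either new event, is $\mathsf{skip}$. Safety is proved as before.

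For the lower bound, let $V_d$ encode $d$ for $d<2^n$. On the resulting trees the action coincides with $\mathsf{Tog}_{2^n}$, so the preceding proof applies.

For the upper bound, use separate runs for each counter value $c$ at the root, tested in the first precondition. Put $D=2^n-c$. Call a node of depth at most $D$ *on track* if $\mathit{inc}$ holds at all its proper ancestors of depth at most $D-2$. The action applies the toggle exactly at the on-track nodes of depth $D$.

Use the previous moves at on-track nodes and *copy* at all others. Every node turns an even number of times, so the other nodes are restored. Records now also contain the truth value of $\mathit{inc}$, which their preconditions test, and whether the node is on track. No step alters $\mathit{inc}$, and certification is checked as before. ∎

### E. The classification in S5

**Theorem 3.** *In the S5 setting, completeness and costs are as stated in (i)–(iii).*

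*Proof.* Part (i) is in Proposition 1. The negative half of (iii) was proved with Theorem 1(ii). By duality, we need only treat preservation and inversion. Assume that some agent is branching.

**[Negative half of (ii)]** Let the graph be strongly connected, so that $\mathit{Dom}(f)=\mathsf{Ag}$. At most $|\mathsf{Ag}|-1$ groups are singletons, so there is an agent $q$ such that no group equals $\{q\}$. Fix $p\ne q$, and suppose that a program implements $\mathsf{Forget}_q$. We may restrict each event model to the connected component of its point.

In a connected certified S5 event model, an object removed from anybody anywhere is removed from everybody everywhere. To see this, suppose that $t$ removes $y$ from some agent. By the second condition on the loops at $t$, and strong connectivity, $t$ removes $y$ from everybody. If $s\mathcal T_it$, then $s$ removes $y$ from $i$, and hence from everybody. Connectedness gives the claim.

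Let $\mathcal M_0$ have one world, where all atoms are false and everybody owns everything. Some run $\rho$ of the program is executable there, and it must remove something. Let $k$ be its first step with a removal. Let $Y$ be the set of objects removed in that step, and choose $y\in Y$.

Let $\mathcal M_1$ be a chain $w_0,\dots,w_N$ whose consecutive worlds form, alternately, two-element classes for $p$ and for $q$, the last being for $q$. All other classes are singletons. All atoms are false and everybody owns everything, except that $q$ lacks $y$ at $w_N$. This model is in the class, because no group equals $\{q\}$. For $N$ larger than the modal depth of the executability formula of $\rho$, that run is executable at $w_0$.

After step $k$, in both models and at every world, nobody owns an object in $Y$ and everybody owns all other objects. All relations are reflexive, so the two results are bisimilar. Hence so are the final results.

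But after $\mathsf{Forget}_q$, the formula $\Diamond_p\mathrm O_qy$ holds at every world obtained from $\mathcal M_0$. It fails at $(w_N,\mathsf{lose})$, which is reachable from $(w_0,\mathsf{lose})$. This is a contradiction.

**[Positive halves: preparation]** We choose a set $J$ of agents, an agent $a\in J$, and an agent $m\notin J$.

- In (ii), let $J$ be a non-empty proper subset of $\mathsf{Ag}$ that no edge leaves. Take any $a\in J$.
- In (iii), list the agents as $a_1,\dots,a_n$. Put the non-branching agents first, and each branching agent after all members of her group. The cycle assumption makes this possible. Let $a=a_n$ and $J=\{a\}$. Then $a$ is branching and $a\notin f(a)$.

Given a safe action, take $\mathcal N$ from Lemma 1, for a set $X$ to be chosen below. We first arrange that no two distinct events are related for both $a$ and $m$, by a standard skewing construction (cf. [4]).

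Identify the events with $\mathbb Z_N$ and replace them by pairs $(t,e)\in\mathbb Z_N^2$, which inherit preconditions, effects and designation from $t$. Two pairs are related when their first components are. For $m$ we also require equal values of $e$, and for $a$ equal values of $t+e$. The first projection is a bounded morphism, so the action is unchanged up to bisimilarity. Call this event model $\mathcal N$ again, and its events *old*. It has $2^{O(|X|)}$ events, and its labels still satisfy the property along arrows.

Extend $\mathcal N$ to an S5 frame $\mathcal F$ in three stages. A new event is alone in every class not mentioned.

1. Add an event $b_B$ to each $m$-class $B$ of $\mathcal N$.
2. Add an event $g_K$ to each $a$-class $K$ of the frame so obtained, including the classes $\{b_B\}$.
3. Choose distinct non-empty families $\mathcal Y_K$ of non-empty subsets of $X$. For each $Y\in\mathcal Y_K$, add an event $(K,Y)$, called a *flag*, to the $m$-class of $g_K$.

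There are $2^{2^{|X|}-1}-1$ such families and only $2^{O(|X|)}$ classes $K$. So stage 3 is possible when $X$ is large enough.

**[The first step]** Use the frame $\mathcal F$. Old events keep their preconditions, and new events have precondition $\top$. At the flag $(K,Y)$, each agent in $J$ gains $Y$ and loses $X\setminus Y$. In every other case, each agent loses all of $X$ and gains nothing.

This event model is certified. For preservation, an $i$-arrow meets both conditions trivially if $i$ loses all of $X$ at its source. Any other arrow is a loop at a flag with $i\in J$. There $f(i)\subseteq J$, and all these agents have the same effects.

For inversion, the only additions are to $a$ at flags. The only $a$-arrow from a flag is its loop, where all members of $f(a)$ lose $X$. This gives the first condition. Any $i$ with $a\in f(i)$ differs from $a$ and loses $X$ everywhere, which gives the second.

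After this step, each event $e$ of $\mathcal F$ has a formula $\iota(e)$ true exactly at the worlds $(w,e)$. Let $\eta_Y$ say that the objects of $X$ owned by $a$ are exactly those in $Y$. Put
$$\kappa_K:=\bigwedge_{Y\in\mathcal Y_K}\Diamond_m\eta_Y\ \wedge\bigwedge_{\emptyset\ne Y\subseteq X,\ Y\notin\mathcal Y_K}\neg\Diamond_m\eta_Y.$$
New events are executable everywhere and the model is reflexive. So $\kappa_K$ holds at $(w,e)$ iff $e$ is in the $m$-class of $g_K$. Put
$$\iota(g_K):=\kappa_K\wedge\eta_\emptyset,\qquad\iota(K,Y):=\kappa_K\wedge\eta_Y,\qquad\delta_K:=\Diamond_a\iota(g_K)\wedge\neg\iota(g_K).$$
For the same reason, $\delta_K$ holds at $(w,e)$ iff $e\in K$. Finally, put $\iota(b_B):=\delta_{\{b_B\}}$, and $\iota(t):=\delta_K\wedge\Diamond_m\iota(b_B)$ for the unique old event $t\in K\cap B$.

These formulas depend only on the relations and on what $a$ owns.

**[Finishing (ii)]** The second step has frame $\mathcal N$ and preconditions $\iota(t)$. It adds $\lambda_i(t)$ to each agent $i$ and removes nothing. The first condition holds because the labels satisfy the property, and the second is vacuous. The result is isomorphic to $\mathcal M\otimes\mathcal N$. So the runs $(t,t)$, with $t$ designated, implement the action.

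**[Finishing (iii)]** We use $n$ further steps, numbered $k=1,\dots,n$. Each has the preconditions $\iota$. Its frame is $\mathcal F$ if $k<n$ and $\mathcal N$ if $k=n$. The effects in step $k$ are as follows.

- An old event $t$ adds $\lambda_{a_k}(t)$ to $a_k$. It removes $X\setminus\lambda_{a_l}(t)$ from $a_l$ for $l\le k$, and all of $X$ from $a_l$ for $l>k$.
- The events $b_B$ and $g_K$ remove $X$ from everybody.
- Flags have no effects.

Before the last step, neither the frame of the model nor what $a$ owns changes. So the formulas $\iota$ remain correct, and the final result is isomorphic to $\mathcal M\otimes\mathcal N$.

To check certification, let $s\mathcal T_it$. Only old events add objects, and no flag is adjacent to an old event. If one of $s,t$ is old and the other is some $b_B$ or $g_K$, both conditions hold, since the latter adds nothing and removes $X$ from everybody. So assume that both are old.

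For the first condition, let $x\in\mathsf{eff}^+_i(s)$. Then $x\in\lambda_i(s)$, so $x\notin\lambda_j(t)$ for some $j\in f(i)$. Hence $t$ removes $x$ from $j$.

For the second, let $a_k\in f(i)$ and $x\in\lambda_{a_k}(t)$. If $i$ is branching, she comes after $a_k$ and loses all of $X$ at $s$. Otherwise $f(i)=\{a_k\}$, so $x\notin\lambda_i(s)$, and again $s$ removes $x$ from $i$.

Thus the runs $(t,\dots,t)$ of length $|\mathsf{Ag}|+1$, with $t$ designated, implement the action. ∎
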